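# Autoregressive Approximations of Linear Processes: A Reduction to White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares autoregressions of order $p$ fitted to $T$ observations of a vector linear process whose innovations are i.i.d. with all moments finite. Two conditions replace the usual assumptions on unit roots, memory and invertibility. The excess mean squared error of prediction from $k$ lags is $O(k^{-\alpha})$, and a subexponential growth bound holds, indexed by $\beta\in(0,1)$ with $\beta\le\alpha$. The main result compares the autoregression with the one fitted to the innovations. Simultaneously for all $p\le T^{1-\kappa}$, $\kappa>0$, the two regressions fit the same noise vector, up to a squared distance of $T^{1-\beta+o(1)}$.

Two consequences follow. First, if $\alpha,\beta>1/2$, autoregressive coefficients and impulse responses at fixed horizons have the normal limits of the stationary case. This holds uniformly over the class and for every data dependent lag length in an explicit polynomial range. For $\alpha\le1/2$ no estimator has this property in general. Second, for every $\alpha>0$, AIC satisfies an oracle inequality for in-sample loss, with leading constant one and a polynomial remainder.

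*JEL Classification:* C13, C32

*Keywords:* Unit Roots, Long Memory, Noninvertibility, Impulse Responses, Uniform Inference, Information Criteria

## 1 Introduction

This paper deals with long autoregressions fitted to vector linear processes whose unit roots, memory and invertibility properties are unknown. The innovations are i.i.d. and have moments of all orders. Beyond this we require only that prediction from $k$ lags has an excess mean squared error of order $k^{-\alpha}$, and that the process does not grow too fast (see Definition 1). The class contains VARMA processes with arbitrary autoregressive and moving average unit roots. It also contains processes that are fractionally integrated at finitely many frequencies, and seasonally integrated processes whose period grows with the sample size.

For stationary processes with a bounded and nonsingular spectral density the theory is classical. Berk (1974) and Lewis and Reinsel (1985) obtain normal limits when $p^3/T\to0$, and Kuersteiner (2005) allows for data dependent lag lengths. Information criteria are treated by Shibata (1980), Hannan and Kavalieris (1986), Ing and Wei (2005) and, for very general innovations, Jirak and Köstenberger (2024).

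Unit roots have been handled by transforming the regressors into a stationary part and a few trends; see Saikkonen and Lütkepohl (1996) and Ing, Sin and Yu (2012). Our starting point is the paper of Bauer and Wagner, henceforth BW, who do this for I(1) processes with unit roots at several frequencies. They show that for $p=o((T/\log T)^{1/2})$ the autoregression behaves like that of an associated stationary process. Their argument needs an invertibility condition, which they show can fail. They leave open the distribution of the coefficients at estimated orders.

Without invertibility, or with long memory, this approach meets a barrier. Poskitt (2007) gives error bounds that deteriorate with the smallest eigenvalue of the regressor covariance matrix. Bauer (2025) observes that after overdifferencing the truncation bias is of order $1/p$. A centered normal limit therefore needs $p$ to grow faster than $T^{1/2}$, and he notes that the available methods do not reach this range.

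A related literature establishes robustness to persistence. Nielsen (2006) shows that lag length tests in finite order models are insensitive to the characteristic roots. Montiel Olea and Plagborg-Møller (2021), Holberg and Ditlevsen (2023) and Xu (2026) obtain uniform inference for autoregressive processes with prescribed configurations of near unit roots. These papers allow more general innovations than we do, and some allow growing horizons. They do not cover spectral zeros or fractional integration.

This paper contributes in three ways.

First, it proves a reduction principle that needs no knowledge of the unit root structure. The associated stationary process is the innovation sequence itself. Regressing $\varepsilon_t$ on $p$ lags of the data, or on $p$ of its own lags, gives nearly the same fitted values, simultaneously for all $p\le T^{1-\kappa}$ (Theorem 2). For the VARMA and fractional processes above, the squared distance between the two fitted vectors is $T^{o(1)}$, while the white noise fit has squared length of order $p$.

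Second, we obtain the limit distribution of coefficients and impulse responses at fixed horizons and estimated orders (Theorem 3). Plain least squares is uniformly asymptotically normal when $\alpha>1/2$ and the growth condition holds with $\beta>1/2$. The threshold for $\alpha$ cannot be lowered by any estimator. If moreover $\alpha>1$, the AIC or BIC order increased by the horizon may be used.

Third, we extend the Hannan–Kavalieris expansion of information criteria to the whole class, with the realized approximation error and a polynomial remainder. This yields an oracle inequality for AIC (Theorem 4).

Section 2 defines the class and gives examples. Section 3 treats white noise, Section 4 contains the main results, and Section 5 concludes. Appendix A collects the lemmas and Appendix B proves the results stated in the text.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $L$ for the lag operator and $\mathbb I$ for the indicator function. For a matrix series $a(z)$, $[a]_j$ is the coefficient of $z^j$ and $\|a\|_\infty:=\sup_{|z|=1}\|a(z)\|_{op}$. As in random matrix theory, $U\prec b$ means that $\mathbb P\{U>T^\eta b\}\to0$ for every $\eta>0$. If $U$ and $b$ depend on lags, the event is that the inequality occurs for at least one of them. All limits, including $\prec$ and $o_P$, are uniform over the class of processes considered.

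## 2 Definitions and Assumptions

We observe
$$y_t=x_t+\sum_{j=0}^{t-1}K_j\varepsilon_{t-j}\in\mathbb R^s,\qquad t=1,\dots,T,\qquad K_0=I. \tag{1}$$
The nonrandom matrices $K_j$ are the impulse responses. We set $K(z):=\sum_jK_jz^j$ and $\Pi(z)=\sum_j\Pi_jz^j:=K(z)^{-1}$, as formal power series. The sequence $(x_t)$ collects initial values, the effects of presample innovations, and deterministic terms. Both $K$ and $x$ may depend on $T$.

**Assumption 1** *The $\varepsilon_t$, $t\ge1$, are i.i.d. with a fixed distribution that has mean zero, variance $\Sigma>0$ and finite moments of all orders. They are independent of $(x_1,\dots,x_T)$.*

This assumption is maintained throughout.

**Definition 1** *Let $M>0$, $0<\beta<1$ and $\alpha\ge\beta$. A process (1) belongs to $\mathcal C_T(\alpha,\beta,M)$ if there is an integer $k_0\ge1$ with the following two properties.*

*(A) For every $k_0\le k<T$ there is a nonrandom matrix polynomial $A_k$ of degree at most $k$, with $A_k(0)=I$, such that*
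$$\max_{k<t\le T}\mathbb E\|A_k(L)y_t-\varepsilon_t\|^2\le Mk^{-\alpha}.$$

*(G) $k_0\log\big(T+\max_{t\le T}\mathbb E\|y_t\|^2\big)\le MT^{1-\beta}$.*

Condition (A) says that the innovations can be recovered from the past at a polynomial rate. Condition (G) holds for every $\beta<1$ and large $T$ when $k_0$ is bounded and the second moments grow polynomially.

**Proposition 1** *The following processes of the form (1) belong to $\mathcal C_T(\alpha,\beta,M)$ for suitable $M$ and large $T$.*

*(i) ($\alpha=1$, any $\beta<1$.) Solutions of $a(L)y_t=b(L)\varepsilon_t$, $t\ge1$, where $a(0)=b(0)=I$ and $\det a(z)\det b(z)\ne0$ for $|z|<1$. The degrees and coefficients of $a,b$ are bounded. The initial values are independent of $(\varepsilon_t)_{t\ge1}$ and have second moments bounded by a power of $T$. One $M$ serves for all systems obeying the same bounds.*

*(ii) (Any $\beta\le\alpha<1$.) Processes with a fixed $K$ that has power type singularities, in the following sense. There are an integer $c$ and a real scalar polynomial $g$, with $g(0)=1$ and simple zeros all on the unit circle, such that:*

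- *$g^cK$ is bounded and analytic on $|z|<1$;*
- *for every $r$, $g^{c+r}\Pi$ is analytic there with $r$ bounded derivatives;*
- *$g(L)^cy_t=(g^cK)(L)\varepsilon_t$ for $t>c\deg g$, where the presample innovations are zero or continue the i.i.d. sequence;*
- *the first $c\deg g$ observations have bounded second moments.*

*(iii) (Any $\alpha\ge\beta$.) Solutions of $a(L)y_t=v_t$ with polynomially bounded second moments, where $a(0)=I$ and $\deg a=O(T^{1-\beta}/\log T)$. Here $v_t$ is a fixed stationary process with mean zero and bounded spectral density, and $\varepsilon_t=\sum_j\Phi_jv_{t-j}$ with $\Phi_0=I$ and $\sum_{j>k}\|\Phi_j\|^2=O(k^{-\alpha})$.*

Case (ii) applies if the entries of $K$ and $\Pi$ are finite sums of terms $f(z)\prod_i(1-\lambda_iz)^{d_i}$, with $f$ analytic on the closed disc, $|\lambda_i|=1$ and $d_i\in\mathbb R$. It allows polynomial and harmonic trends that are omitted from the regression.

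Case (iii) includes $a(z)=(1-z^n)I$ with growing period $n$. By Lemma 1 of BW it also includes, with $\alpha=3$, those processes (1) that satisfy their Assumptions 1, 3 and 4 with observability index one.

## 3 Autoregressive Approximations of White Noise

Fix a horizon $h\ge1$ and $0<\kappa<1$, and put $H:=\lfloor T^{1-\kappa}\rfloor$. For $w\in\{y,\varepsilon\}$, regress $w_t$ on $w_{t-1},\dots,w_{t-p}$ by least squares over $t=p+1,\dots,T$. This gives a polynomial $\hat A_p^w$ with $\hat A^w_p(0)=I$, residuals $\hat u^w_t(p):=\hat A_p^w(L)w_t$, and
$$\hat\Sigma_p^w:=\frac1{T-p}\sum_{t=p+1}^T\hat u_t^w(p)\hat u_t^w(p)'.$$
Let $\hat\varepsilon_t^w(p)$ be the fitted values when $\varepsilon_t$ is regressed on the same regressors. They are the part of the noise that the autoregression mistakes for signal. Finally let $\hat\rho_j:=T^{-1}\sum_{t>j}\varepsilon_t\varepsilon_{t-j}'\Sigma^{-1}$.

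The next result is familiar for short lags. We need it for all $p\le H$.

**Theorem 1** *(i) For $h\le p\le H$,*
$$\max_{1\le j\le h}\|[\hat A_p^\varepsilon]_j+\hat\rho_j\|\prec p^{1/2}/T.$$

*(ii) If $p_T\to\infty$, then uniformly in $p_T\le p\le H$,*
$$\sum_{t>p}\|\Sigma^{-1/2}\hat\varepsilon_t^\varepsilon(p)\|^2=ps^2(1+o_P(1)).$$

## 4 Autoregressive Approximations of Linear Processes

The following reduction is the main result of the paper.

**Theorem 2** *Consider the class $\mathcal C_T(\alpha,\beta,M)$. With probability tending to one, all autoregressions of order $p\le H$ have regressors of full rank. Moreover:*

*(i) For $1\le p\le H$,*
$$\sum_{t=p+1}^T\|\hat\varepsilon_t^y(p)-\hat\varepsilon_t^\varepsilon(p)\|^2\prec T^{1-\beta}.$$

*(ii) For $2k_0+3h\le p\le H$,*
$$\frac1T\sum_{t=p+1}^T\|\hat u_t^y(p)-\hat u_t^\varepsilon(p)\|^2\prec p^{-\alpha}+T^{-\beta}.$$

*(iii) For the same $p$,*
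$$\|\hat\Sigma_p^y-\hat\Sigma_p^\varepsilon\|+\max_{1\le j\le h}\big\|[\hat A_p^yK-\hat A_p^\varepsilon]_j\big\|\prec p^{-\alpha}+T^{-\min(\beta,3/5)}.$$

None of the bounds contains the overfitting error $p/T$. That error is the same in both regressions and cancels, which makes lag lengths far beyond $T^{1/2}$ accessible. In (iii) the approximation error enters through its variance $p^{-\alpha}$, and not through its standard deviation. For stationary processes and fixed $p$ this is the double robustness found by Montiel Olea et al. (2024).

The proof has three steps.

1. By (A), the lags of $y$ and the lags of $\varepsilon$ span spaces whose projections are close in Frobenius norm. The spaces may still differ completely in some directions.
2. A determinant inequality shows that the white noise residual is nearly orthogonal to the lags of $y$ on average over $p$. Small singular values of the design enter only through their logarithms, so a very weak lower bound suffices.
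3. A multiscale form of the recursion of Whittle (1963) turns this average into a bound for every $p$.

We now turn to estimated orders. Define
$$IC(p):=\log\det\hat\Sigma_p^y+ps^2C_T/T,$$
so that $C_T=2$ gives AIC and $C_T=\log T$ gives BIC. For a random order $\hat p$ write $\hat\Pi_j:=[\hat A^y_{\hat p}]_j$, $\hat K_j:=[(\hat A^y_{\hat p})^{-1}]_j$ and $\hat\Sigma:=\hat\Sigma^y_{\hat p}$.

**Theorem 3** *Consider the class $\mathcal C_T(\alpha,\beta,M)$.*

*(i) Let $\alpha\ge\beta>1/2$ and $\gamma>\max\{1/(2\alpha),1-\beta\}$. Let $\hat p$ be any random integer with $\mathbb P\{T^\gamma\le\hat p\le H\}\to1$. Then*
$$[\hat A_{\hat p}^yK]_j=-\hat\rho_j+o_P(T^{-1/2}),\qquad j=1,\dots,h. \tag{2}$$
*Consequently, for nonzero $u,w\in\mathbb R^s$ and $1\le j\le h$, the statistics*
$$\frac{\sqrt T\,u'(\hat K_j-K_j)w}{\big(w'\hat\Sigma^{-1}w\sum_{i=0}^{j-1}u'\hat K_i\hat\Sigma\hat K_i'u\big)^{1/2}}
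\qquad\text{and}\qquad
\frac{\sqrt T\,u'(\hat\Pi_j-\Pi_j)w}{\big(u'\hat\Sigma u\sum_{i=0}^{j-1}w'\hat\Pi_i'\hat\Sigma^{-1}\hat\Pi_iw\big)^{1/2}}$$
*converge in distribution to $N(0,1)$, uniformly over the class.*

*(ii) Let $\alpha>1$, $\beta>1/2$ and $0\le C_T\le T^{o(1)}$. Let $\tilde p$ minimize $IC(p)$ over $0\le p\le H'$, where $T^{1/2}/\log T\le H'\le H$. Then the conclusions of (i) hold for $\hat p=\tilde p+h$.*

*(iii) Let $\alpha\le1/2$, $s=1$ and $\varepsilon_t\sim N(0,1)$. For large $T$ the class contains two stationary processes whose samples have the same distribution and whose values of $K_1$ differ by $\frac23MT^{-\alpha}$. Hence there is no estimator $\tilde K_1$ for which $\sqrt T(\tilde K_1-K_1)\to N(0,1)$ uniformly over the class.*

For the processes in Proposition 1(i) and (ii), any rule that selects between $T^{0.51}$ and $T^{0.99}$ lags thus gives valid intervals. In particular, the convergence is uniform over the VARMA class in Proposition 1(i), including its autoregressive and moving average boundaries. The additional lags in part (ii) follow the idea of Toda and Yamamoto (1995). Here their number is the horizon and does not depend on the order of integration.

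For the last result define the realized approximation error
$$\mathcal B(p):=\min_{A(0)=I,\ \deg A\le p}\ \frac1T\sum_{t>p}\|\Sigma^{-1/2}(A(L)y_t-\varepsilon_t)\|^2$$
and, as in Li (1987), the in-sample loss
$$\mathcal L(p):=\frac1T\sum_{t>p}\|\Sigma^{-1/2}(\hat u_t^y(p)-\varepsilon_t)\|^2.$$
Put $\dot\Sigma:=T^{-1}\sum_{t=1}^T\varepsilon_t\varepsilon_t'$.

**Theorem 4** *Consider the class $\mathcal C_T(\alpha,\beta,M)$. Let $\kappa<\beta$ and $0<\tau<\min\{\beta,(\alpha+\beta)/(2+\alpha)\}$.*

*(i) Let $\delta_T\to0$. Uniformly over those $0\le p\le H$ with $\mathcal B(p)\le\delta_T$,*
$$IC(p)=\log\det\dot\Sigma+\mathcal B(p)+(C_T-1)\frac{ps^2}T+o_P\Big(\mathcal B(p)+\frac pT+T^{-\tau}\Big).$$

*(ii) If $\hat p$ minimizes AIC over $0\le p\le H$, then*
$$\mathcal L(\hat p)\le(1+o_P(1))\min_{0\le p\le H}\mathcal L(p)+o_P(T^{-\tau}).$$

If $\beta>\alpha/(1+\alpha)$, the remainder can be made polynomially smaller than $T^{-\alpha/(1+\alpha)}$, the rate that balances $p^{-\alpha}$ and $p/T$.

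## 5 Summary and Conclusions

For linear processes satisfying (A) and (G), a long autoregression fits essentially the same noise as an autoregression of the innovations. Unit roots, long memory and spectral zeros affect our bounds only through these two conditions. For $\alpha,\beta>1/2$ this gives uniform inference at estimated orders, and the condition on $\alpha$ is sharp. For all $\alpha>0$ it gives an oracle inequality for AIC.

The results have limits. They need i.i.d. innovations with all moments and fixed horizons, and the rates hold up to factors $T^\eta$. The remainder in Theorem 4 is too large to resolve logarithmic lag lengths, so the theorem does not contain the result of BW on the BIC order of invertible VARMA processes. Conditional heteroskedasticity and growing horizons are not treated.

## References

Bauer, D. (2025). Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

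Bauer, D. and M. Wagner. Autoregressive approximations of multiple frequency I(1) processes. Working paper, Vienna.

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Annals of Statistics* 2, 489–502.

Hannan, E. J. and L. Kavalieris (1986). Regression, autoregression models. *Journal of Time Series Analysis* 7, 27–49.

Holberg, C. and S. Ditlevsen (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.

Ing, C.-K., C.-Y. Sin and S.-H. Yu (2012). Model selection for integrated autoregressive processes of infinite order. *Journal of Multivariate Analysis* 106, 57–71.

Ing, C.-K. and C.-Z. Wei (2005). Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* 33, 2423–2474.

Jirak, M. and G. Köstenberger (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Kuersteiner, G. M. (2005). Automatic inference for infinite order vector autoregressions. *Econometric Theory* 21, 85–115.

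Lee, D., M. Morf and B. Friedlander (1981). Recursive least squares ladder estimation algorithms. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 29, 627–641.

Lewis, R. and G. C. Reinsel (1985). Prediction of multivariate time series by autoregressive model fitting. *Journal of Multivariate Analysis* 16, 393–411.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics* 15, 958–975.

Montiel Olea, J. L. and M. Plagborg-Møller (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89, 1789–1823.

Montiel Olea, J. L., M. Plagborg-Møller, E. Qian and C. K. Wolf (2024). Double robustness of local projections and some unpleasant VARithmetic. arXiv:2405.09509.

Nielsen, B. (2006). Order determination in general vector autoregressions. arXiv:math/0702779.

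Poskitt, D. S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Annals of the Institute of Statistical Mathematics* 59, 697–725.

Saikkonen, P. and H. Lütkepohl (1996). Infinite-order cointegrated vector autoregressive processes. *Econometric Theory* 12, 814–844.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* 8, 147–164.

Toda, H. Y. and T. Yamamoto (1995). Statistical inference in vector autoregressions with possibly integrated processes. *Journal of Econometrics* 66, 225–250.

Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50, 129–134.

Xu, K.-L. (2026). Local projection based inference under general conditions. *Review of Economic Studies*, accepted manuscript.

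## A Preliminaries

By equivariance we take $\Sigma=I$. Decreasing $\kappa$ only enlarges the range of lags, so we assume $\kappa<\beta$. Put $N:=2H$, $J:=T^{1-\beta}$ and $m:=s+1$. Constants $C$ depend neither on $T$ nor on the member of the class. The abbreviation w.h.p. means with probability tending to one.

Time indices are read modulo $T$, and $S$ is the cyclic shift, $(Su)_t=u_{t-1}$. Let $Y$ and $Z$ be the $m\times T$ matrices with columns
$$Y_t:=\big(T^{-1/2}y_t',\ \mathbb I(t=T)\big)',\qquad Z_t:=\big(T^{-1/2}\varepsilon_t',\ \mathbb I(t=T)\big)'.$$
The last row is a version of the pinning vector used for ladder algorithms (Lee et al., 1981). Write $\langle u,v\rangle:=uv'$. Since $S$ is orthogonal, $\|a(S)u\|\le\|a\|_\infty\|u\|$ for every Laurent polynomial $a$.

For an integer interval $\mathcal I$, let $\mathcal Y_{\mathcal I}$ be the span of the rows of $S^nY$, $n\in\mathcal I$, and put $\mathcal Y_p:=\mathcal Y_{[1,p]}$. Define $\mathcal Z_{\mathcal I}$ and $\mathcal Z_p$ likewise. The orthogonal projection $P(\cdot)$ acts row by row. Define
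$$f_p:=Y-P(\mathcal Y_p)Y,\qquad e_p:=Z-P(\mathcal Z_p)Z,\qquad b_p:=S^pZ-P(\mathcal Z_{[0,p-1]})S^pZ.$$
The last rows of $SY,\dots,S^pY$ are dummies for $t=1,\dots,p$. Thus $P(\mathcal Y_p)$ reproduces the first $p$ coordinates and performs ordinary least squares on the others. In particular, the first $s$ rows of $f_p$ and $e_p$ have columns $T^{-1/2}\hat u_t^y(p)$ and $T^{-1/2}\hat u^\varepsilon_t(p)$ for $t>p$, and vanish for $t\le p$.

**Lemma 1** *Fix $r$, $q\ge2$, coordinates $c_1,\dots,c_r$ and a signed sum $\chi(t)=\pm t_1\pm\dots\pm t_r \bmod T$. For nonrandom complex $a(t)$, $t\in\{1,\dots,T\}^r$, let $U:=\sum_ta(t)Z_{t_1,c_1}\cdots Z_{t_r,c_r}$.*

*(i) If $|a(t)|\le w(\chi(t))$ with $w(0)=0$, then $\|U\|_{L^q}^2\le CT^{-1}\sum_nw(n)^2$.*

*(ii) Let $1\le j\le h\le p\le H$. Suppose that $|a|\le1$, and that $a(t)=0$ unless $\chi(t)=j$ and $t_1-t_2\bmod T\in(h,p]$. Then $\|U\|^2_{L^q}\le Cp/T^2$ for large $T$.*

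**Proof:** A factor with $c_i=m$ forces $t_i\equiv0$ and equals one. We delete such factors and set their indices to zero in the linear forms. Thus we may take $U=T^{-r/2}\sum_ta(t)\prod_i\varepsilon_{t_i,c_i}$.

In each product, group equal times and write the monomial at each time as its mean plus a centered term. This gives $U=\sum_\omega u_\omega\xi_\omega$, where each $\xi_\omega$ is a product of at most $r$ centered monomials at distinct times. Ordering the terms by their latest time gives a martingale. The inequalities of Burkholder and Minkowski, with induction on the number of factors, give $\|U\|_{L^q}^2\le C\sum_\omega|u_\omega|^2$.

If $t$ contributes to $u_\omega$, then every time of $\omega$ occurs in $t$, and every time that occurs once in $t$ belongs to $\omega$. So if $t$ and $t'$ contribute to the same $u_\omega$, no time occurs exactly once in $(t,t')$. Such a pair is constant on the blocks of a partition of the $2r$ positions into at most $r$ blocks. Using $2|a(t)a(t')|\le|a(t)|^2+|a(t')|^2$ we get
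$$\|U\|_{L^q}^2\le C\max_\pi\mathbb E_\pi|a(t)|^2.$$
Here $\pi$ runs over the partitions of $\{1,\dots,r\}$, and under $\mathbb E_\pi$ the blocks receive independent uniform times.

Under $\pi$, $\chi$ is a linear form in the block variables with bounded integer coefficients. It either vanishes identically or takes each value with probability at most $C/T$. This proves (i).

For (ii) consider also $\chi_0:=t_1-t_2$. If $\chi_0$ vanishes identically, then $a=0$. Otherwise $\chi_0$ has a coefficient $\pm1$. If $\chi=c\chi_0$, then $c$ is a bounded integer. The congruence $cn\equiv j$ is then impossible for $h<n\le H$ and large $T$, so again $a=0$. In the remaining case the two forms have a bounded nonzero $2\times2$ minor, and each pair of values has probability at most $C/T^2$. □

Let $\Gamma(n):=\langle Z,S^nZ\rangle=\sum_tZ_tZ_{t-n}'$. For an interval $\mathcal I\subset[0,N]$ let $G_{\mathcal I}:=(\Gamma(n'-n))_{n,n'\in\mathcal I}$ be the Gram matrix of the corresponding lags.

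**Lemma 2** *(i) $\|G_{\mathcal I}-I\|_{op}\prec(|\mathcal I|/T)^{1/2}$.*

*(ii) For $i\in[0,N]\setminus\mathcal I$ write $P(\mathcal Z_{\mathcal I})S^iZ=\sum_{n\in\mathcal I}\Theta_nS^nZ$. For a subinterval $\mathcal I'\subset\mathcal I$ put $\Theta_{\mathcal I'}(z):=\sum_{n\in\mathcal I'}\Theta_nz^n$. Then $\|\Theta_{\mathcal I'}\|_\infty\prec(|\mathcal I'|/T)^{1/2}$, simultaneously in $\mathcal I$, $\mathcal I'$ and $i$.*

**Proof:** The matrix $G_{\mathcal I}-I$ is a section of the block Toeplitz operator with symbol
$$\Gamma(0)-I+\sum_{0<|n|<|\mathcal I|}\Gamma(n)z^n.$$
We have $\|\Gamma(0)-I\|\prec T^{-1/2}$, and Lemma 1(i) bounds the sum for each fixed $z$. By Bernstein's inequality the supremum is at most twice the maximum over a grid of $CT$ points. Since $q$ is arbitrary, a union bound over polynomially many events is permitted. This proves (i).

Next, $(\Theta_n)_n=(\Gamma(n-i))_nG_{\mathcal I}^{-1}$. By (i), the Neumann series for $G_{\mathcal I}^{-1}$ can be cut after a fixed number of terms, with error at most $T^{-10}$ w.h.p. After this truncation, $\Theta_n$ is a fixed linear combination of sums
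$$\sum_{n_1,\dots,n_l\in\mathcal I}\Gamma(n_1-i)\Gamma(n_2-n_1)\cdots\Gamma(n-n_l), \tag{3}$$
with $l\ge0$ bounded. Write these out as products of entries of $Z$. The time indices then have signed sum $n-i$ modulo $T$, and they determine $n_1,\dots,n_l$ and $n$. Since $n\ne i$, Lemma 1(i) applies with $w$ the indicator of $\mathcal I'-i$. The grid argument completes the proof. □

Let $\mathcal K$ be the set of powers of two in $[k_0+h,N]$, and let $k_*$ be its smallest element. By (G), $k_*\le 2(k_0+h)\le CJ$.

**Lemma 3** *For $k\in\mathcal K$ there is a nonrandom polynomial $\tilde A_k$ of degree at most $k$, with $\tilde A_kK\equiv I \bmod z^{h+1}$, that has the following properties. Let $d^k$ have columns $d_t^k:=T^{-1/2}\big((\tilde A_k(L)y_t-\varepsilon_t)',0\big)'\,\mathbb I(t>k)$.*

*(i) We have $\|d^k\|^2\prec k^{-\alpha}$ and $\sum_{0<\nu<T}\|[\tilde A_kK]_\nu\|^2\le Ck^{-\alpha}$. Moreover*
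$$Z+d^k=\mathbf A_k(S)Y,\qquad \mathbf A_k=\begin{pmatrix}\tilde A_k&r_k\\0&1\end{pmatrix},$$
*where $r_k$ is a random polynomial of degree at most $k$ with $r_k(0)=0$.*

*Now let $h'\in\{0,h\}$, $h'\le p\le H$, $\mathcal I=(h',p]$, $0\le i,j\le h'$ and $g_j:=S^jZ-P(\mathcal Z_{\mathcal I})S^jZ$.*

*(ii) $\|\langle g_j,S^id^k\rangle\|\prec(k^{-\alpha}/T)^{1/2}$.*

*(iii) There are matrices $\Delta_i$ with $\|\Delta_i\|^2\prec T^{-\beta}$ such that the rows of $P(\mathcal Z_{\mathcal I})S^iZ+\Delta_i$ lie in $\mathcal Y_{\mathcal I}$. If $\beta\le3/5$, then also $\|\langle g_j,\Delta_i\rangle\|\prec T^{-\beta}$.*

**Proof of (i):** By (A) at $t=T$, the coefficients of $A_{k-h}K-I$ below degree $T$ have sum of squares at most $Ck^{-\alpha}$. Let $F$ be the Taylor polynomial of degree $h$ of $(A_{k-h}K)^{-1}$, and put $\tilde A_k:=FA_{k-h}$. The coefficients of $F-I$ are $O(k^{-\alpha/2})$. Hence $\tilde A_k$ satisfies (A) with a larger constant.

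For $t>k$ write
$$\tilde A_k(L)y_t-\varepsilon_t=\zeta_t+\sum_{h<\nu<t}D_\nu\varepsilon_{t-\nu},\qquad \zeta_t:=\tilde A_k(L)x_t,\quad D_\nu:=[\tilde A_kK]_\nu. \tag{4}$$
The terms are orthogonal, so $\max_t\mathbb E\|\zeta_t\|^2+\sum_{h<\nu<T}\|D_\nu\|^2\le Ck^{-\alpha}$. Markov's inequality over the $O(\log T)$ values of $k$ bounds $\|d^k\|$. The identity for $Z+d^k$ holds in the columns $t>k$ by definition. The polynomial $r_k$ is chosen to correct the columns $1,\dots,k$.

**Proof of (ii) and (iii):** Let $\Theta$ be as in Lemma 2, and let $k_1\le CJ$ be the smallest element of $\mathcal K$ that is at least $J$. Split $\mathcal I$ into $\mathcal I_0:=\{n:p-n<k_1\}$ and the sets $\mathcal I_k:=\{n:k\le p-n<2k\}$ for $k\in\mathcal K$, $k\ge k_1$. Put
$$\Delta_i:=\sum_{k\ge k_1}\Theta_{\mathcal I_k}(S)d^k-\Theta_{\mathcal I_0}(S)Z.$$
Then $P(\mathcal Z_{\mathcal I})S^iZ+\Delta_i=\sum_k\Theta_{\mathcal I_k}(S)(Z+d^k)$, whose rows lie in $\mathcal Y_{\mathcal I}$ by (i). By Lemma 2(ii), the squared norms of the terms of $\Delta_i$ are $\prec k^{1-\alpha}/T$ and $\prec k_1/T$. Both are $O(T^{-\beta})$.

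We claim that
$$\|\langle g_j,\Theta_{\mathcal I_k}(S)d^k\rangle\|\prec(k^{-\alpha}/T)^{1/2}. \tag{5}$$
The last $h+1$ columns of $d^k$ have squared norm $\prec k^{-\alpha}/T$ and may be deleted. Condition on $x$, and insert (3) for $\Theta_n$ and for the coefficients in $g_j$. The time indices in column $t$ of $g_j$ have signed sum $t-j$, and those in $\Theta_n$ have signed sum $n-i$. Consider the two parts of (4) in column $t'\equiv t-n$ of $d^k$, where $k<t'<T-h$.

- The term $D_\nu\varepsilon_{t'-\nu}$ gives the total signed sum $(t-j)-(n-i)-(t'-\nu)\equiv\nu+i-j$, which lies strictly between $0$ and $T$. We take $w(\nu+i-j)=\|D_\nu\|$.
- The term $\zeta_{t'}$ gives the signed sum $t'+i-j$, which also lies strictly between $0$ and $T$. We take $w(t'+i-j)=T^{-1/2}\|\zeta_{t'}\|$.

In both cases the time indices determine all summation variables, and $\sum w^2\prec k^{-\alpha}$. Lemma 1(i) gives (5), simultaneously in $p$. The same argument with $z^i$ in place of $\Theta_{\mathcal I_k}$ gives (ii).

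Finally, $g_j$ is orthogonal to $\Theta_{\mathcal I_0}(S)Z$. Hence $\|\langle g_j,\Delta_i\rangle\|\prec(J^{-\alpha}/T)^{1/2}\le T^{-(1+\beta(1-\beta))/2}$. This is at most $T^{-\beta}$ for $\beta\le3/5$. □

For a matrix $X$ put $s_{\min}(X):=\min_{\|v\|=1}\|vX\|$, the minimum being over row vectors.

**Lemma 4** *Let $\mathbf M$ be a nonrandom $d\times Ns$ matrix with $s_{\min}(\mathbf M)\ge\sigma$, where $0<\sigma\le1$. Let $u_1,\dots,u_r$ be independent copies of $\varepsilon_1$. Let $X_l=W_l+\mathbf M(I_N\otimes u_l)$, where $W_l$ is a function of $u_1,\dots,u_{l-1}$, and put $X:=[X_1,\dots,X_r]$. Then, with probability at least $1-d(1-c)^r$,*
$$s_{\min}(X)\ge\Big(\frac{\sigma}{4(1+\|X\|_{op})}\Big)^r.$$
*The constant $c>0$ depends only on the distribution of $\varepsilon_1$.*

**Proof:** Put $V_0:=\mathbb R^d$. Restrict the map $v\mapsto vX_l$ to $V_{l-1}$. Let $V_l\subset V_{l-1}$ be the orthogonal complement of its singular directions with singular value at least $\sigma/2$.

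Condition on $u_1,\dots,u_{l-1}$. Let the rows of $V$ be an orthonormal basis of $V_{l-1}$, which has dimension $d'$. Write $V\mathbf M=BU$, where $U$ has $d'$ orthonormal rows and $s_{\min}(B)\ge\sigma$. Let $\tilde u_l$ be an independent copy of $u_l$, and put $u:=u_l-\tilde u_l$ and $F:=U(I_N\otimes u)$.

Let $n$ be the number of singular values of $F$ that are at least one. Then $\mathbb E\|F\|^2=2d'$ and $\|F\|^2\le d'+n\|u\|^2$. Since $n\le d'$, the Cauchy–Schwarz inequality gives $\mathbb En\ge d'/\mathbb E\|u\|^4$.

Now $BF$ is the difference of two copies of $VX_l$. By Weyl's inequality, these copies together have at least $n$ singular values of size at least $\sigma/2$. Therefore $\mathbb E\dim V_l\le(1-c)\mathbb E\dim V_{l-1}$, and $V_r=\{0\}$ with the stated probability.

On that event let $\|v\|=1$ and $\theta:=\|vX\|$. Let $v_l$ be the projection of $v$ on $V_l$, and put $a_l:=\|v-v_l\|$. Then
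$$\tfrac\sigma2\|v_{l-1}-v_l\|\le\|v_{l-1}X_l\|\le\theta+\|X\|_{op}\,a_{l-1}.$$
Hence $a_l+\theta\le4\sigma^{-1}(1+\|X\|_{op})(a_{l-1}+\theta)$. Since $a_0=0$ and $a_r=1$, the claim follows. □

**Lemma 5** *(i) $\sum_{k<n\le N}\|P(\mathcal Y_k)b_n\|^2\prec J$, simultaneously in $k\le N$.*

*(ii) $\sum_{k<N}\|P(\mathcal Y_k)e_k\|^2\prec J$. Moreover $\dim\mathcal Y_N=mN$ w.h.p.*

**Proof of (i):** We work on the event $\|G_{[0,N]}-I\|_{op}\le1/2$. The $b_n$ with $n>k$ are orthogonal to each other and to $\mathcal Z_k$, and they have bounded norms. So the sum is at most $C\|P(\mathcal Y_k)(1-P(\mathcal Z_k))\|^2$. Since $\dim\mathcal Y_k\le\dim\mathcal Z_k$,
$$\|P(\mathcal Y_k)(1-P(\mathcal Z_k))\|^2\le\|(1-P(\mathcal Y_k))P(\mathcal Z_k)\|^2\le2\sum_{n=1}^k\|(1-P(\mathcal Y_k))S^nZ\|^2.$$
If $k'\in\mathcal K$ and $k'\le k-n<2k'$, the $n$-th term is at most $\|d^{k'}\|^2$ by Lemma 3(i). The last sum is therefore at most $Ck_*+\sum_{k'\in\mathcal K}k'\|d^{k'}\|^2\prec J$.

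**Proof of (ii):** Put $\lambda:=(T+\max_t\mathbb E\|y_t\|^2)^{-1}$. Let $\mathbf Z$ be the matrix with block rows $S^{N-k}Z$, $k=0,\dots,N-1$. Let $X$ have block rows
$$S^{N-k}\operatorname{diag}(\lambda I_s,1)Y\quad(k<k_*),\qquad S^{N-k}(Z+d^{k'})\quad(k\ge k_*),$$
where $k'$ is the largest element of $\mathcal K$ not exceeding $k$. The first $k$ block rows of $X$ span $S^{N-k}\mathcal Y_k$. As in (i), $\|X-\mathbf Z\|^2\prec J$. In particular $\|X\|_{op}\le T$ w.h.p.

Choose a lower triangular $\Lambda$ such that $Q_0:=\Lambda\mathbf Z$ has orthonormal rows. Both $\Lambda$ and $\Lambda^{-1}$ have bounded operator norm. Let $s_1\le s_2\le\cdots$ be the singular values of $\Lambda X$. By Mirsky's inequality,
$$\sum_i(s_i-1)^2\le\|\Lambda X-Q_0\|^2\prec J.$$
So the number $i_0$ of singular values below $1/2$ satisfies $i_0\prec J$. We claim that
$$\sum_i(s_i^2-1-2\log s_i)\prec J. \tag{6}$$
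The terms with $s_i\ge1/2$ are at most $C(s_i-1)^2$. It therefore suffices to bound $\sum_{i\le i_0}\log(1/s_i)$.

The dummy rows of $X$ form, up to order, the matrix $[I_N,0]$. Let $X^\circ$ consist of the other rows and the columns $t>N$. Block elimination gives
$$s_i\ge\frac{\min\{1,s_i(X^\circ)\}}{C(1+\|X\|_{op})},\qquad i\le Ns.$$
Put $r:=\lceil\log^2T\rceil$, and condition on $x$ and on all innovations except $\varepsilon_{lN}$, $l=1,\dots,r$. The columns $lN+1,\dots,(l+1)N$ of $X^\circ$ then have the form
$$W_l+T^{-1/2}\mathbf M(I_N\otimes\varepsilon_{lN}),$$
where $W_l$ depends only on the $\varepsilon_{l'N}$ with $l'<l$. Indexing block rows by the lag $n=N-k$, the $(n,n')$ block of $\mathbf M$ is $[\tilde A_{k'}K]_{n'-n}$, or $\lambda K_{n'-n}$ if $k<k_*$. Thus $\mathbf M$ is triangular with diagonal entries $1$ or $\lambda$.

Lemma 3(i) and $\lambda^2\sum_{j<T}\|K_j\|^2\le1$ give $\|\mathbf M\|^2\le Ns+CJ$. By (G), $-\log\det\mathbf M=sk_*\log(1/\lambda)\le CJ$. The singular values $\sigma_1\le\sigma_2\le\cdots$ of $\mathbf M$ therefore satisfy $\sum_i(\sigma_i^2-1-2\log\sigma_i)\le CJ$. All terms are nonnegative, so
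$$\sum_{i\le i_0}\log^+(1/\sigma_i)\le i_0+CJ.$$

For each $i$, apply Lemma 4 on the span of the left singular vectors belonging to $\sigma_i,\dots,\sigma_{Ns}$, with $\sigma=T^{-1/2}\min(1,\sigma_i)$. By the min-max principle and a union bound, w.h.p.
$$\log(1/s_i)\le Cr\big(\log T+\log^+(1/\sigma_i)\big)\qquad\text{for all } i\le Ns.$$
Since $i_0\le Ns$ w.h.p., summing over $i\le i_0$ proves (6). It also shows that $X$ has full row rank.

Write $\Lambda X=RQ$, where $Q$ has orthonormal rows and $R$ is lower triangular with positive diagonal. Since $(v-1)^2\le v^2-1-2\log v$ for $v>0$, (6) gives
$$\|Q-\Lambda X\|^2=\|R-I\|^2\le\|R\|^2-mN-2\log\det R\prec J.$$
Hence $\|Q-Q_0\|^2\prec J$. Block $k$ of $Q$ is orthogonal to $S^{N-k}\mathcal Y_k$. Block $k$ of $Q_0$ is an orthonormal basis for the rows of $S^{N-k}e_k$. Thus $\sum_k\|P(\mathcal Y_k)e_k\|^2\le C\|Q-Q_0\|^2$. □

**Lemma 6** $\max_{p\le H}\|P(\mathcal Y_p)e_p\|^2\prec T^{-\beta}$.

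**Proof:** *Step 1: a recursion over many lags.* Let $0\le k<n\le N$ and $\ell:=n-k$. We show that
$$e_k=e_n+a(S)e_n+c(S)b_n,\qquad\|a\|_\infty+\|c\|_\infty\prec(\ell/T)^{1/2}, \tag{7}$$
for Laurent polynomials $a,c$ with powers in $(-\ell,0]$.

For any such $a,c$, the right-hand side is orthogonal to $\mathcal Z_k$ and involves only the lags $(-\ell,n]$ of $Z$. It equals $e_k$ if its coefficient at lag zero is $I$ and its coefficients on $(-\ell,0)$ and $(k,n]$ vanish.

Write $e_n=Z-\Theta(S)Z$ and $b_n=S^nZ-\Theta^b(S)Z$, and put $\Psi:=\Theta+a\Theta+c\Theta^b$. The conditions read
$$a=\Psi|_{(-\ell,0]},\qquad z^nc=\Psi|_{(k,n]},$$
where the bar denotes restriction to a range of powers. Each term in these restrictions involves at most $2\ell$ consecutive coefficients of $\Theta$ or $\Theta^b$. Restriction increases $\|\cdot\|_\infty$ by a factor of at most $C\log T$.

By Lemma 2(ii), the conditions form an affine fixed point equation whose constant and linear parts both have norm $\prec(\ell/T)^{1/2}$. Since $\ell/T\le2T^{-\kappa}$, it is a contraction w.h.p. This proves (7).

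*Step 2: projecting the recursion.* Put $F(n):=\|P(\mathcal Y_n)e_n\|$ and $\psi(k,n):=\|P(\mathcal Y_k)b_n\|$, with $\psi(k,n)=0$ for $k\le0$. Let $\omega:=T^\eta$ with $0<\eta<\kappa/4$. We work on the event where the norms in (7) are at most $\omega(\ell/T)^{1/2}$ and the sums in Lemma 5 are at most $\omega^2J$.

If $v$ is orthogonal to $\mathcal Y_{p+\ell-1}$, then $a(S)v$ and $c(S)v$ are orthogonal to $\mathcal Y_p$. Hence, for $p\le k<n$ and $\mu:=k-p+1$,
$$\|P(\mathcal Y_p)e_k\|\le\|P(\mathcal Y_p)e_n\|+\omega\Big(\frac{n-k}T\Big)^{1/2}\big[F(n)+\psi(n-\mu,n)\big]. \tag{8}$$
For $n\in(n_0,n_0+\mu]$ we have $\psi(n-\mu,n)\le\psi(n_0,n)$. So, over any $\mu$ consecutive values of $n\le N$,
$$\sum_n\psi(n-\mu,n)^2\le\omega^2J. \tag{9}$$

*Step 3: a good terminal order.* Average the quantity
$$HF(n)^2+\sum_{\mu=1,2,4,\ldots\le N}\mu\,\psi(n-\mu,n)^2$$
over $H\le n<N$. By Lemma 5(ii) and (9), the average is at most $C\omega^2J\log T$. Since $\psi(n-\mu,n)$ decreases in $\mu$, there is an $n^*\in[H,N)$ with
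$$HF(n^*)^2+\sup_{\mu\ge1}\mu\,\psi(n^*-\mu,n^*)^2\le C\omega^2J\log T.$$

*Step 4: chaining.* Fix $p<n^*$ and start from $k=p$. Given $k$, put $\mu=k-p+1$. If $k+2\mu\le n^*$, use (9) to choose $n\in[k+\mu,k+2\mu)$ with $\psi(n-\mu,n)^2\le\omega^2J/\mu$. Otherwise take $n=n^*$. Apply (8), replace $k$ by $n$, and stop at $n^*$.

At every step $n-k<2\mu$. At every step but the last, $\mu$ at least doubles, so there are $O(\log T)$ steps. With $\bar F:=\max_{n\le n^*}F(n)$ we obtain
$$\bar F\le F(n^*)+C\log T\,\Big[\omega(H/T)^{1/2}\bar F+\omega^2(J\log T/T)^{1/2}\Big].$$
The coefficient of $\bar F$ on the right tends to zero. Thus $\bar F^2\prec J/H\le CT^{-\beta+\kappa}$. The numbers $F(p)$ do not depend on $\kappa$, and the argument applies to every smaller $\kappa>0$. This proves the lemma. □

## B Proofs of the Theorems

### B.1 Proof of Proposition 1

In each case the second moments grow polynomially. Hence (G) holds for the values of $k_0$ used below, and it remains to check (A).

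For $|\lambda|\le1$ put $q_\lambda(z):=1-\ell^{-1}\sum_{j=1}^\ell(\lambda z)^j$. This polynomial is divisible by $1-\lambda z$ and satisfies $\|q_\lambda\|_\infty\le2$. The coefficients of $q_\lambda-1$ have Euclidean norm at most $\ell^{-1/2}$. A product of boundedly many such factors therefore differs from $1$ by $O(\ell^{-1/2})$ in this norm.

**Proof of (i):** Write $\det b(z)=\prod_i(1-\lambda_iz)$ and $q:=\prod_iq_{\lambda_i}$. Take $A_k:=(q/\det b)(\operatorname{adj}b)\,a$, with $\ell$ the integer part of a small multiple of $k$. For $k$ above a fixed $k_0$ the degree is at most $k$, and $A_k(L)y_t=q(L)\varepsilon_t$ for $t>k$.

**Proof of (ii):** Write $g=\prod_i(1-\lambda_iz)$ and $q:=\prod_iq_{\lambda_i}$. Since the $\lambda_i$ are distinct, $\|q/g\|_\infty=O(\ell)$. Let $F$ be the Taylor polynomial of degree $\lfloor k/2\rfloor$ of $g^{c+r}\Pi$. Its remainder has coefficient norm $O(k^{-r})$. For $A_k:=(q/g)^{2c+r}Fg^c$, the coefficients of $A_kK-I$ have norm $O(\ell^{-1/2}+\ell^{2c+r}k^{-r})$. Choose $\ell=\lceil k^\alpha\rceil$ and then $r$ large. The degree is at most $k$ for $k$ above a fixed $k_0$.

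**Proof of (iii):** Take $k_0=2\deg a+1$ and $A_k:=\big(\sum_{j\le k/2}\Phi_jz^j\big)a(z)$. □

### B.2 Proof of Theorem 1

A subscript $11$ denotes the upper left $s\times s$ block.

**Proof of (i):** For $\mathcal I=[1,p]$ and $i=0$ we have $[\hat A_p^\varepsilon]_j=-(\Theta_j)_{11}$ and $\Theta_j=\sum_n\Gamma(n)(G_{\mathcal I}^{-1})_{nj}$. By Lemma 2(i) and $\|\Gamma(n)\|\prec T^{-1/2}$, the terms with $n\le h$ sum to $\Gamma(j)$, up to an error $\prec p^{1/2}/T$. The remaining terms are $\prec p^{1/2}/T$ by (3) and Lemma 1(ii). Finally, $\|\Gamma(j)_{11}-\hat\rho_j\|\prec T^{-1}$.

**Proof of (ii):** Let $E$ consist of the first $s$ rows of $Z$. By Lemma 2(i),
$$\sum_{t>p}\|\hat\varepsilon^\varepsilon_t(p)\|^2+\sum_{t\le p}\|\varepsilon_t\|^2=T\|P(\mathcal Z_p)E\|^2=(1+o_P(1))\sum_{j\le p}\big(T\|\Gamma(j)_{11}\|^2+\|\varepsilon_j\|^2\big).$$
The variables $T\|\Gamma(j)_{11}\|^2$ have mean $s^2$ and bounded variance. For distinct $j,j'$, their covariance is $T^{-2}$ times a sum over four index pairs. A term vanishes unless the four pairs are linked by common times, so the covariance is $O(1/T)$.

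Their sum over $j\le p$ thus has variance $O(p)$, and so has $\sum_{j\le p}\|\varepsilon_j\|^2$. Chebyshev's inequality on a geometric grid, together with monotonicity in $p$, completes the proof. □

### B.3 Proof of Theorem 2

The rank statement follows from Lemmas 2(i) and 5(ii).

**Proof of (i):** We have
$$P(\mathcal Y_p)Z-P(\mathcal Z_p)Z=P(\mathcal Y_p)e_p-(1-P(\mathcal Y_p))P(\mathcal Z_p)Z.$$
Lemma 6 bounds the first term, and Lemma 3(iii) with $h'=0$ bounds the second. Hence
$$\|P(\mathcal Y_p)Z-P(\mathcal Z_p)Z\|^2\prec T^{-\beta}. \tag{10}$$
The first $s$ rows give (i).

**Proof of (ii):** Let $k$ be the largest element of $\mathcal K$ with $k\le p-h$. It exists, and $k\ge p/4$. By Lemma 3(i), $f_p=(1-P(\mathcal Y_p))(Z+d^k)$. Now use (10) and $\|d^k\|^2\prec p^{-\alpha}$.

**Proof of (iii):** The class grows when $\beta$ decreases, so we may assume $\beta\le3/5$. Take $\mathcal I=(h,p]$, the same $k$ as in (ii), and $v_i:=S^i(Z+d^k)$ for $0\le i\le h$. Let $\Omega^y$ be the Gram matrix of $\big((1-P(\mathcal Y_{\mathcal I}))v_i\big)_{i\le h}$, and let $\Omega^\varepsilon$ be that of $(g_i)_{i\le h}$. By Lemma 2(i), $\Omega^\varepsilon=I+o_P(1)$ uniformly in $p$.

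The rows of $g_i$ lie in $\mathcal Z_{[0,p]}\ominus\mathcal Z_{\mathcal I}$. This space is the orthogonal sum of the row spaces of $S^je_{p-j}$, $0\le j\le h$. Since $\mathcal Y_{\mathcal I}\subset S^j\mathcal Y_{p-j}$ and $\langle e_n,e_n\rangle\ge I/2$ w.h.p., Lemma 6 gives $\|P(\mathcal Y_{\mathcal I})g_i\|^2\prec T^{-\beta}$.

By Lemma 3(iii), $v_i$ equals $g_i+\delta_i$ modulo $\mathcal Y_{\mathcal I}$, where $\delta_i:=S^id^k-\Delta_i$. Therefore
$$\Omega^y_{ij}-\Omega^\varepsilon_{ij}=\langle g_i,\delta_j\rangle+\langle\delta_i,g_j\rangle+\langle\delta_i,\delta_j\rangle-\big\langle P(\mathcal Y_{\mathcal I})(g_i+\delta_i),P(\mathcal Y_{\mathcal I})(g_j+\delta_j)\big\rangle.$$
Lemma 3 and the preceding bound yield
$$\|\Omega^y-\Omega^\varepsilon\|\prec p^{-\alpha}+T^{-\beta}. \tag{11}$$

The rows of $v_1,\dots,v_h$ together with $\mathcal Y_{\mathcal I}$ span $\mathcal Y_p$, and $v_0$ equals $Y$ modulo $\mathcal Y_p$. By partitioned regression, $f_p$ equals $v_0-\sum_{i=1}^h\phi_i^yv_i$ modulo $\mathcal Y_{\mathcal I}$. Here the $\phi_i^y$ are the regression coefficients computed from $\Omega^y$, and $\langle f_p,f_p\rangle$ is the corresponding Schur complement.

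Compare the coefficients of $Y,\dots,S^hY$, using that $\mathbf A_k$ is block upper triangular. Modulo $z^{h+1}$ this gives $\hat A_p^y\equiv\big(I-\sum_i(\phi_i^y)_{11}z^i\big)\tilde A_k$, and so
$$[\hat A_p^yK]_j=-(\phi_j^y)_{11},\qquad1\le j\le h. \tag{12}$$
The same functions of $\Omega^\varepsilon$ give $[\hat A_p^\varepsilon]_j$ and $\langle e_p,e_p\rangle$. These functions are Lipschitz near $I$, so (11) proves (iii). It also gives the same bound for $\|\langle f_p,f_p\rangle-\langle e_p,e_p\rangle\|$. □

### B.4 Proof of Theorem 3

**Proof of (i):** For large $T$ we have $T^\gamma\ge2k_0+3h$. For $T^\gamma\le p\le H$, the errors in Theorems 1(i) and 2(iii) are simultaneously $\prec T^{-1/2-c}$ for some $c>0$. This proves (2), and also $\hat\Sigma=\Sigma+o_P(1)$.

Write $\hat A=\hat A^y_{\hat p}$. From $\hat A^{-1}=K(\hat AK)^{-1}$ and $\hat A=(\hat AK)\Pi$ we get
$$\hat K_j-K_j=\sum_{i=1}^jK_{j-i}\big(\hat\rho_i+o_P(T^{-1/2})\big),\qquad\hat\Pi_j-\Pi_j=-\sum_{i=1}^j\big(\hat\rho_i+o_P(T^{-1/2})\big)\Pi_{j-i}.$$
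By the martingale central limit theorem, the entries of $\sqrt T(\hat\rho_1,\dots,\hat\rho_h)$ converge jointly to independent standard normal variables. Their distribution does not depend on the member of the class.

With true values in the denominator, each statistic is a nonrandom linear form of unit norm in these entries, plus $o_P(1)$. Compactness of the unit sphere gives uniform convergence. The last display also shows that
$$\sum_{i<j}\|u'(\hat K_i-K_i)\|^2=o_P(1)\sum_{i<j}\|u'K_i\|^2,$$
and likewise for $\hat\Pi_iw$. Hence the ratio of the estimated to the true denominator tends to one.

**Proof of (ii):** Choose $\gamma<1/2$ as in (i), and put $q:=\lceil T^\gamma\rceil$. On the event $\tilde p\ge q$, the bounds used in (i) apply with a smaller $\kappa$. So suppose that $\tilde p<q$.

Take the $v_i$ of B.3 for the order $q+h$, and delete from them all lags of $Y$ beyond $h$. Let $\Omega(n)$ be their Gram matrix after $\mathcal Y_{(h,h+n]}$ has been projected out. Then $\Omega(q)=\Omega^y=I+o_P(1)$ and $\Omega(\tilde p)\ge\Omega(q)$. For every $n\le q$, the argument leading to (12) expresses $[\hat A^y_{n+h}K]_j$ and $\langle f_{n+h},f_{n+h}\rangle$ as the same functions of $\Omega(n)$.

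Successive Schur complements give $\det\Omega(n)=\prod_{i=0}^h\det\langle f_{n+i},f_{n+i}\rangle$. Since $\langle f_n,f_n\rangle$ decreases in $n$,
$$0\le\log\frac{\det\Omega(\tilde p)}{\det\Omega(q)}\le(h+1)\log\frac{\det\langle f_{\tilde p},f_{\tilde p}\rangle}{\det\langle f_{q+h},f_{q+h}\rangle}. \tag{13}$$
Put $\theta:=q/T+q^{-\alpha}+T^{-\min(\beta,3/5)}$, so that $\theta\le T^{-1/2-c}$ for some $c>0$ and large $T$.

By Fischer's inequality, $\det\langle f_{\tilde p},f_{\tilde p}\rangle\le\det\hat\Sigma^y_{\tilde p}$. By B.3 and Lemma 2(ii), $\|\langle f_{q+h},f_{q+h}\rangle-\Gamma(0)\|\prec\theta$. The last column of $\Gamma(0)$ is $(T^{-1/2}\varepsilon_T',1)'$. Hence
$$\big|\log\det\langle f_{q+h},f_{q+h}\rangle-\log\det\hat\Sigma^y_{q+h}\big|\prec\theta.$$
Since $IC(\tilde p)\le IC(q+h)$, the right-hand side of (13) is $\prec\theta$. Together with $\Omega(\tilde p)\ge\Omega(q)$, this implies $\|\Omega(\tilde p)-\Omega(q)\|\prec\theta$. So (2) and the consistency of $\hat\Sigma$ carry over from the order $q+h$ to the order $\tilde p+h$.

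**Proof of (iii):** Put $\theta:=MT^{-\alpha}/3$, which is at most one for large $T$. Consider
$$y_t^\pm:=\varepsilon_t\pm\theta\varepsilon_{t-1}+\theta^{1/2}(\varepsilon_{t-2T}\mp\varepsilon_{t-2T-1}).$$
Condition (A) holds with $A_k=1$ and $k_0=1$, because $\theta^2+2\theta\le MT^{-\alpha}$. Condition (G) holds for large $T$. The autocovariances at lags $1,\dots,T-1$ vanish. Both samples are therefore i.i.d. $N(0,(1+\theta)^2)$, while $K_1=\pm\theta$. □

### B.5 Proof of Theorem 4

Let $E$ again consist of the first $s$ rows of $Z$, and let $m_p$ consist of the first $s$ rows of $(1-P(\mathcal Y_p))(Y-Z)$. Then $\mathcal B(p)=\|m_p\|^2$. Put $\ell(p):=\mathcal B(p)+ps^2/T+T^{-\tau}$.

By (10), Theorem 1(ii) and $\tau<\beta$, uniformly in $p\le H$,
$$\|P(\mathcal Y_p)E\|^2=(s^2+s)\frac pT+o_P\Big(\frac pT+T^{-\tau}\Big). \tag{14}$$
For $p\le J$ this uses the bound $\|P(\mathcal Z_p)E\|^2\prec p/T$ from Lemma 2. The part $sp/T$ comes from the first $p$ coordinates. Since $\mathcal L(p)=\mathcal B(p)+T^{-1}\sum_{t>p}\|\hat\varepsilon^y_t(p)\|^2$, it follows that
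$$\mathcal L(p)+T^{-\tau}=(1+o_P(1))\,\ell(p). \tag{15}$$
We also have the exact identity
$$\Big(1-\frac pT\Big)\hat\Sigma_p^y=\dot\Sigma-\langle P(\mathcal Y_p)E,P(\mathcal Y_p)E\rangle+\langle m_p,m_p\rangle+\langle E,m_p\rangle+\langle m_p,E\rangle. \tag{16}$$

Choose $\tau'>\tau$ below $\min\{\beta,(\alpha+\beta)/(2+\alpha)\}$, and put $p_0:=\lceil T^{1-\tau'}\rceil$. If $p_0>H$, use the lemmas with a smaller $\kappa$. Let $k$ be the largest element of $\mathcal K$ not exceeding $p_0$.

For $p\ge p_0$, $m_p$ consists of the first $s$ rows of $(1-P(\mathcal Y_p))d^k$. By (10) and Lemma 3(i) and (ii),
$$\|\langle E,m_p\rangle\|\le\|\langle e_p,d^k\rangle\|+\|P(\mathcal Y_p)Z-P(\mathcal Z_p)Z\|\,\|d^k\|\prec(T^{-\beta}p_0^{-\alpha})^{1/2}\le T^{-\tau'}.$$
For $p<p_0$,
$$\langle E,m_p\rangle=\langle E,m_{p_0}\rangle+\langle P(\mathcal Y_{p_0})E,m_p\rangle,\qquad\|P(\mathcal Y_{p_0})E\|^2\prec T^{-\tau'}. \tag{17}$$
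In both cases $\langle E,m_p\rangle=o_P(\ell(p))$, uniformly in $p$.

**Proof of (i):** If $\mathcal B(p)\le\delta_T$, then $\ell(p)\to0$. Expanding $\log\det$ in (16) around $\dot\Sigma=I+o_P(1)$ and using (14) gives
$$\log\det\hat\Sigma_p^y=\log\det\dot\Sigma+\mathcal B(p)-ps^2/T+o_P(\ell(p)).$$
Adding the penalty proves (i).

**Proof of (ii):** By (16), (17) and the bound for $p\ge p_0$,
$$\hat\Sigma_p^y\ge(1-o_P(1))I+\tfrac12\langle m_p,m_p\rangle$$
uniformly in $p\le H$. Since $\mathcal B(H)\prec H^{-\alpha}$, part (i) gives $IC(\hat p)\le IC(H)=o_P(1)$. Hence $\mathcal B(\hat p)=o_P(1)$. A minimizer $p^*$ of $\ell$ also satisfies $\mathcal B(p^*)\le\ell(H)=o_P(1)$.

Part (i) with $C_T=2$ therefore applies at both $\hat p$ and $p^*$. The inequality $IC(\hat p)\le IC(p^*)$ gives $\ell(\hat p)\le(1+o_P(1))\,\ell(p^*)$, and (15) completes the proof. □
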